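\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Spectral Rebound and the Exponential Complexity of\\ Ritz Step-Size Ordering for Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai--Borwein, limited-memory steepest-descent and related methods take their step-sizes from Ritz values of recent gradients. Zhou, Gu and Yuan modelled the ordering of such steps by Tower-of-Hanoi recurrences, which predict exponential phase counts but do not bound the iterations of any algorithm. We determine the actual complexity, up to a constant factor in the exponent. Consider quadratics with eigenvalues $T,T^2,\ldots,T^n$, in exact arithmetic, and allow any ordering of Ritz values of order at most $m$ anchored at the last $\ell$ gradients, where $\ell>m\ge2$. For large $n$, almost every initial gradient, and all sufficiently large $T$, the best ordering needs $\exp(\Theta(n/(m\ell)))$ iterations. The lower bound holds even for rules that know the whole problem. It extends to $m=1$ and so covers the Barzilai--Borwein methods. The upper bound does not depend on the condition number, and it is attained by letting high-frequency components rebound on purpose. For the usual rolling window, the exponent is of order $n/m^2$, whereas the ideal block model predicts $n/m$. Both bounds rest on an exact max-plus description of Ritz iterations, in which a parity invariant excludes all cancellations.
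\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and problem setting}

We consider the problem
\begin{equation}
 \min_{x\in\R^n} f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad A=A^\top\succ0,
\end{equation}
and the iteration $x^{k+1}=x^k-\theta_k^{-1}g^k$ with $g^k=\nabla f(x^k)$. In an eigenbasis of $A$,
\begin{equation}\label{eq:components}
 g_j^{k+1}=(1-\lambda_j/\theta_k)\,g_j^k,\qquad j\in[n]:=\{1,\ldots,n\}.
\end{equation}
Taking the eigenvalues as the $\theta_k$ would finish in $n$ steps. A spectral gradient method must use estimates of the eigenvalues, obtained from a few recent gradients. A step aimed at a small eigenvalue then amplifies whatever is left of the components with larger eigenvalues.

Zhou, Gu and Yuan~\cite{ZGY} call this effect \emph{spectral rebound}. They postulate that a phase aimed at one eigenvalue undoes the work on all larger ones, and they count the phases that result. With one candidate at a time the count is $2^n-1$, as in the Tower of Hanoi. With memory $m$ it is of order $\rho_m^n$, where $\rho_m^m=\rho_m^{m-1}+1$. In an ideal block model it is of order $2^{n/m}$. As they point out, these counts belong to the models and are not complexity bounds.

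For an actual method the postulate can fail. Ritz values can be extremely accurate, and one accurate step can push a component so far down that it never returns. We study the actual iteration on the matrices
\begin{equation}\label{eq:family}
 A_T=\operatorname{diag}(T,T^2,\ldots,T^n),\qquad T\to\infty .
\end{equation}
Up to scaling, the examples that illustrate rebound in~\cite{ZGY} all have this form. The limit isolates the part of the cost that depends on the dimension alone.

\subsection{Spectral step-sizes and related work}

\noindent\textit{Linear rates.}
The methods in question include the Barzilai--Borwein (BB) methods~\cite{BB}, gradient methods with retards~\cite{FMMR}, limited-memory steepest descent (LMSD)~\cite{Fletcher}, its modification MLMSD~\cite{GuDu}, and the method RASG of~\cite{ZGY}. Their basic guarantee is $R$-linear convergence, proved for BB by Dai and Liao~\cite{DaiLiao}. Yang and Yuan~\cite{YangYuan} found the sharp worst-case asymptotic rate of BB. Li, Jiang and Hong~\cite{LJH} showed that BB fails to converge superlinearly on an open set of problems when $n\ge4$. These negative results concern one fixed rule and specially chosen initial points.

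\medskip\noindent\textit{Superlinear regimes.}
Dai and Fletcher~\cite{DaiFletcher} used a simplified recurrence for the sizes of the gradient components to predict superlinear convergence when a step-size is reused often relative to the dimension. Gu and Du~\cite{GuDu} extended that analysis to memory $m$. Gu~\cite{GuCSD,GuRitz} has recently proved superlinear convergence results for cyclic methods. We take two ideas from this line of work: a dominant component yields an accurate Ritz value, and reuse multiplies the benefit. Our concern is the opposite regime, in which the dimension is large compared with the memory and the reuse.

\medskip\noindent\textit{Separated spectra.}
Kelner et al.~\cite{Kelner} interleave long and short steps recursively and prove bounds that are exponential in the number of spectral bands. Their lower bound needs bands of positive width. Musco, Musco and Sidford~\cite{MMS} bound the degree of polynomials that are small on tiny intervals around the eigenvalues, as a model of rounding errors. Neither argument applies to $n$ isolated eigenvalues in exact arithmetic, where degree $n$ suffices.

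\medskip\noindent\textit{Large-parameter limits.}
Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} used a max-plus limit to prove exponential lower bounds for interior-point methods. We follow the same general strategy. The difficulty here is that \eqref{eq:components} contains a subtraction, and its leading terms cancel in every useful step. We control the remainder by a parity argument of the kind found in Springer's theorem on quadratic forms over valued fields~\cite[Chapter~VI]{Lam}.

\medskip
These results leave two questions open.
\begin{enumerate}
\item Does rebound force exponentially many iterations from typical initial points, however the candidates are ordered?
\item If so, how does the exponent depend on memory and reuse, and which ordering attains it?
\end{enumerate}

\subsection{Contributions}

\begin{enumerate}
\item \textit{Exact max-plus dynamics.} For almost every initial point, we express the order of accuracy of each Ritz value in terms of the orders of magnitude of the gradient components (Proposition~\ref{prop:maxplus}). No transition rule is assumed.

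\item \textit{A lower bound for all orderings.} Suppose that each $\theta_k$ is a Ritz value of order at most $m$, anchored at one of the last $\ell$ gradients. Then, up to a polynomial factor, at least $\exp\bigl(n/(2(m+1)\ell)\bigr)$ iterations pass before the lowest components change appreciably (Theorem~\ref{thm:lower}).

\item \textit{A matching ordering.} For $\ell>m\ge2$ we construct an ordering that finishes in $\exp(O(n/(m\ell)))$ iterations, up to a polynomial factor and independently of $T$ (Theorem~\ref{thm:upper}). It keeps up to $m-1$ high-frequency components very large while it takes longer steps. With a rolling window and $m\ge7$, it is exponentially faster than every model count in~\cite{ZGY}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:maxplus} defines the class of methods and states its max-plus form. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives the ordering. Section~\ref{sec:complexity} combines them and compares the result with the phase models. Section~\ref{sec:conclusion} concludes. The proofs for Sections~\ref{sec:maxplus}--\ref{sec:upper} are in the appendices.

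\section{Max-Plus Form of Finite-Moment Step-Sizes}\label{sec:maxplus}

\subsection{Ritz methods with bounded memory and lag}

Let $q(x)\in\{1,\,x,\,1+x\}$, and let $g$ have at least $s$ nonzero components. The \emph{Ritz values of order $s$ and weight $q$ anchored at $g$} are the zeros of the orthogonal polynomial of degree $s$ for the measure $\sum_jq(\lambda_j)g_j^2\delta_{\lambda_j}$. They are real and simple, and they lie in $[\lambda_1,\lambda_n]$. By Heine's formula~\cite[Chapter~II]{Szego}, they are the roots of
\begin{equation}\label{eq:heine}
 p(x)=\sum_{|S|=s}\omega_S\prod_{j\in S}(x-\lambda_j),\qquad
 \omega_S=\prod_{j\in S}q(\lambda_j)g_j^2\prod_{\substack{j,j'\in S\\ j<j'}}(\lambda_{j'}-\lambda_j)^2 .
\end{equation}
For $q=1$ these are the ordinary Ritz values of $A$ on $\operatorname{span}\{g,Ag,\ldots,A^{s-1}g\}$. The three weights give the long, short and mean LMSD candidates of~\cite{ZGY}.

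\begin{definition}[$(m,\ell)$-Ritz method]\label{def:class}
A gradient method is an \emph{$(m,\ell)$-Ritz method} if each $\theta_k$ is a Ritz value of order at most $m$ anchored at some $g^{\nu(k)}$ with $k-\ell<\nu(k)\le k$. A \emph{selection sequence} specifies, for each $k$, the anchor $\nu(k)$, the order, the weight, and the position of $\theta_k$ among the roots.
\end{definition}

The rule that makes the selections is unrestricted. It may be random, and it may know $A$, $x^*$ and the outcome of every possible choice. Table~\ref{tab:methods} lists examples. We assume throughout that $n>m$ and $\ell\ge\max\{2,m\}$. Increasing $\ell$ only enlarges the class.

\begin{table}[ht]
\caption{Examples of $(m,\ell)$-Ritz methods, each started with Cauchy steps.}
\label{tab:methods}
\centering
\begin{tabular}{lc}
\toprule
\textbf{Method} & $(m,\ell)$\\
\midrule
BB1, BB2, and any rule that switches between them & $(1,2)$\\
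Cyclic steepest descent with cycle length $c\ge2$ & $(1,c)$\\
LMSD with Ritz or harmonic Ritz sweeps & $(m,2m)$\\
MLMSD and other rolling-window rules & $(m,m+1)$\\
RASG with continuation cap $\kappa_{\rm cont}$ & $(m,m+\kappa_{\rm cont})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Profiles, levels and accuracies}

From now on $A=A_T$, so that $\lambda_j=T^j$. Call $\xi\in\R^n$ \emph{generic} if its entries are algebraically independent over $\Q$. Almost every vector is generic. We take
\begin{equation}\label{eq:start}
 g_j^0=\xi_jT^{y_j^0/2},\qquad \xi\text{ generic},\quad y^0\in\Q^n .
\end{equation}
The choice $y^0=0$ fixes the initial gradient, and $y_j^0=2j$ fixes the initial error.

Fix a finite selection sequence. The iterates and Ritz values are then semialgebraic functions of $T$. For large $T$, such a function either vanishes identically or is given by a real Puiseux series with a leading term $cT^e$, where $c\ne0$ and $e\in\Q$~\cite{BPR}. We call $e$ its degree and denote it by $\deg$. The \emph{profile} of $g^k$ is the vector $y^k$ with $y_j^k=2\deg g_j^k$.

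The \emph{level} of a Ritz value $\theta$ is $\tau=\deg\theta$. Its \emph{accuracy} is $\gamma=-\deg(1-\lambda_\tau/\theta)\ge0$ if $\tau\in[n]$, and $\gamma=0$ otherwise. In these terms \eqref{eq:components} reads
\begin{equation}\label{eq:update}
 y_j^{k+1}=y_j^k-2\gamma_k\mathbf 1_{\{j=\tau_k\}}+2(j-\tau_k)^+ .
\end{equation}
We call the two changes the \emph{suppression} and the \emph{rebound} of step $k$. The rebound is explicit. To describe the suppression we use the following quantity.

\begin{definition}[Score and lead]
For $u\in\Q^n$, the \emph{score} of $S\subseteq[n]$ is
\[
 \sum_{j\in S}u_j+2\sum_{\substack{j,j'\in S\\ j<j'}}j' .
\]
Let $M_s(u;J)$ be the largest score of an $s$-element subset of $J$. For $i\in J$ and $|J|>s$, the \emph{lead} of $i$ is
\[
 L_{s,i}(u;J)=M_s(u;J)-M_s(u;J\setminus\{i\})\ge0 .
\]
\end{definition}

\begin{lemma}[Monotonicity of the lead]\label{lem:lead}
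The lead has the following properties.
\begin{enumerate}
\item[(a)] It does not decrease when $s$ increases or $J$ shrinks.
\item[(b)] If $\delta\ge0$ and $u'_j-u'_i\le u_j-u_i+\delta$ for all $j\in J$, then $L_{s,i}(u';J)\ge L_{s,i}(u;J)-\delta$.
\item[(c)] Lowering $u_i$ by $t\ge0$ lowers both $L_{s,i}(u;J)$ and $M_s(u;J)$ by $\min\{t,L_{s,i}(u;J)\}$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Exact max-plus dynamics]\label{prop:maxplus}
Under \eqref{eq:start}, every finite selection sequence is well defined for large $T$, and no component of any iterate vanishes for large $T$. Consider the Ritz values of order $s\le m$ and weight $q$ anchored at an iterate with profile $y$. Put $\chi=0$ if $q=1$ and $\chi=1$ otherwise. Fix $i\in[n]$ and set
\begin{equation}\label{eq:tilt}
 u_j=y_j+\chi j+\max\{i,j\}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $S$ range over the sets attaining $M_s(u;[n])$. The number of Ritz values of level at most $i$ is $\max_S|S\cap[i]|$. The number of level less than $i$ is $\min_S|S\cap[i-1]|$.
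\item[(b)] At most one Ritz value of level $i$ has positive accuracy. It exists if and only if $L_{s,i}(u;[n])>0$, and its accuracy is then exactly $L_{s,i}(u;[n])$.
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{app:maxplus}. Part (b) is where genericity matters. The terms of $p(\lambda_i)$ in \eqref{eq:heine} have both signs, and many of them can have the same degree. If they cancelled, a Ritz value would approximate $\lambda_i$ more closely than the profile warrants. The proposition says that no sequence of selections can arrange this.

\section{Rebound Dynamics and an Exponential Lower Bound}\label{sec:lower}

In this section we assume
\begin{equation}\label{eq:profile}
 y_1^0\le\cdots\le y_n^0\le y_1^0+3n,
\end{equation}
which includes both choices mentioned after \eqref{eq:start}. We put
\[
 W=2(m\ell+\ell-1).
\]
For a selection sequence of length $N$, define the net decrease and the accumulated rebound by
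\[
 z_j=y_j^0-y_j^N,\qquad R_j=\sum_{k<N}(j-\tau_k)^+ .
\]
Call the sequence \emph{clearing} if all its steps have level greater than $m$ and $z_j\ge j-m$ for all $j>m$. In that case $z_j=0$ for $j\le m$.

The first lemma shows that a long step becomes available only when the high-frequency components are within $m-1$ steps of being cleared.

\begin{lemma}[Access to low frequencies]\label{lem:clear}
If step $k_0$ of some selection sequence has level at most $m$, then there is a clearing sequence of length at most $k_0+m-1$.
\end{lemma}

The second lemma takes the place of the Hanoi recurrence. Its left side is the total suppression needed on the levels up to $i$. Its right side bounds the suppression that Ritz values can deliver there.

\begin{lemma}[Rebound inequality]\label{lem:rebound}
For a clearing sequence and every $i$ with $m<i\le n$,
\begin{equation}\label{eq:rebound}
 \sum_{j=m+1}^i(z_j+2R_j)\le 2\ell D_i+2WR_i,\qquad
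 D_i=\min\Bigl\{\sum_{j=i-m+1}^iz_j,\ 4m^2n\Bigr\}.
\end{equation}
\end{lemma}

A sum over all lower levels is thus controlled by about $W$ times its last term. This forces growth by a factor of about $1+1/W$ per level.

\begin{theorem}[Lower bound for every ordering]\label{thm:lower}
Assume \eqref{eq:start} and \eqref{eq:profile}, and let
\begin{equation}\label{eq:Nminus}
 N_-=\frac1{W^2n}\Bigl(\frac W{W-1}\Bigr)^{n-m-1}-3m .
\end{equation}
For every $\delta>0$ there is a $T_0$ such that, for all $T\ge T_0$, every $(m,\ell)$-Ritz method satisfies
\[
 |g_j^k-g_j^0|\le\delta|g_j^0|\qquad\text{for all }j\le m\text{ and }k\le N_- .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. For the BB methods $W=6$, so $N_-=(6/5)^{n-2}/(36n)-3$. The conjugate gradient method solves the same problems in $n$ steps.

\section{A Rebound-Exploiting Spectral Ordering}\label{sec:upper}

Now let $\ell>m\ge2$ and $y^0=0$. We use the weight $q=1$ and the anchors $\nu(k)=\max\{0,k-\ell+1\}$. After an initial run of Cauchy steps, the anchor is always at least $m$ iterations old. Its Ritz values can therefore be computed from the gradient history, without extra products with $A$.

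The idea is that a component raised to $y_i=E$ gives a Ritz value of accuracy about $E$. Because the anchors lag, $\ell$ consecutive steps can use this accuracy. They send the component to about $-(2\ell-1)E$. A component therefore needs to be tracked for only a fraction of about $1/(2\ell)$ of its rise, and $m-1$ spare Ritz values can serve on the order of $m\ell$ components.

\subsection{Pumps and strikes}

\begin{lemma}[Available steps]\label{lem:steps}
Let $m\le j<n$. Suppose that an iterate has $y_1=\cdots=y_j=0$, and that at most $m-1$ indices $i>j$ have $y_i>-m^2n$. Then the Ritz values of order at most $m$ anchored at this iterate include the following.
\begin{enumerate}
\item[(a)] One of level $j$ and accuracy $0$.
\item[(b)] For each $i$ with $y_i>m^2n$, one of level $i$ whose accuracy is within $m^2n$ of $y_i$.
\item[(c)] If $j=m$ and $\max_{i>m}y_i\le-E<-m^2n$, then for each $i\le m$, one of level $i$ and accuracy at least $E-m^2n$.
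\end{enumerate}
\end{lemma}

A step of type (a) is a \emph{pump} at level $j$. It adds $2(i-j)^+$ to each $y_i$. A \emph{strike} on $i$ consists of $\ell$ consecutive steps of type (b) for the index $i$.

\subsection{Timetables}

The pump will move down one level at a time. The number of pumps shrinks by the factor $\beta=1-1/w$ per level, where $w\ge2$ is an integer. Up to scaling, every component then rises according to the same function
\begin{equation}\label{eq:G}
 G(a)=\int_0^a\varphi(t)\,dt,\qquad \varphi(t)=(\lfloor t\rfloor+1)\beta^{\lfloor t\rfloor},\qquad G(\infty)=w^2 .
\end{equation}
Here the \emph{age} $a$ measures how long ago the pump moved below the component.

\begin{definition}[Timetable]
A \emph{timetable} for $w$ is a sequence $0=a_0<b_0<a_1<\cdots<a_K<b_K$ with the following properties, where $G_r=G(a_r)$ for $r\le K$ and $G_{K+1}=w^2+1$.
\begin{enumerate}
\item[(T1)] $2\ell\,(G(b_r)-G_r)=G_{r+1}-G_r$ for $0\le r\le K$.
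\item[(T2)] For every real $t$, at most $m-1$ points of $t+\Z$ lie in $\bigcup_r[a_r,b_r]$.
\item[(T3)] None of $a_1,\ldots,a_K$ is an integer.
\end{enumerate}
\end{definition}

A component becomes visible at age $a_r$ and is struck at age $b_r$. By (T1) it then stays negligible until age $a_{r+1}$, or forever if $r=K$. By (T2), one Ritz value is always left for the pump.

\begin{lemma}[Existence of a timetable]\label{lem:timetable}
A timetable exists for
\begin{equation}\label{eq:w}
 w=\begin{cases}\lfloor(m-1)\ell/4\rfloor,&\ell\ge8,\\ 2,&3\le\ell\le7 .\end{cases}
\end{equation}
\end{lemma}

\subsection{Algorithm}

Algorithm~\ref{alg} follows this timetable. It keeps a clock $t$, and the age of index $i>m$ is $t-(n-i)$.

\begin{algorithm}[ht]
\caption{Pump-and-strike ordering}\label{alg}
\begin{algorithmic}[1]
\Require $\ell>m\ge2$, the timetable of Lemma~\ref{lem:timetable}, a scale $H\ge1$
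\State Take $\ell$ steps with the Cauchy step-size of $g^0$;\; $t\gets0$
\For{$j=n-1,n-2,\ldots,m$}
 \State $P_j\gets\lceil H\beta^{-j}\rceil$
 \For{$P_j$ repetitions}
  \State Take one pump at level $j$;\; $t\gets t+1/P_j$
  \State Strike each index whose age has just reached or passed some $b_r$
 \EndFor
\EndFor
\State Strike each index whose age lies in some interval $(a_r,b_r)$\label{line:cleanup}
\State Take $\ell$ pumps at level $m$\label{line:wait}
\State For $i=1,\ldots,m$, take the step of Lemma~\ref{lem:steps}(c) for the index $i$\label{line:close}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[An iteration bound free of the condition number]\label{thm:upper}
Let $\ell>m\ge2$. There is a constant $C=C(m,\ell)$ with the following property. For every $n>m$, every $h\ge1$ and every generic $g^0$, Algorithm~\ref{alg} with a suitable $H$ defines a selection sequence, independent of $T$, of length
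\[
 N\le C\,(n^2+h)\Bigl(\frac w{w-1}\Bigr)^n ,
\]
such that $\|g^N\|\le T^{-h}$ for all sufficiently large $T$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\section{Complexity Analysis}\label{sec:complexity}

For $\varepsilon\in(0,1)$, let $N_{m,\ell}(T,g^0,\varepsilon)$ be the least number of steps in which some $(m,\ell)$-Ritz method on $A_T$ reaches $f(x^k)\le\varepsilon f(x^0)$.

\begin{theorem}[Complexity of the ordering problem]\label{thm:main}
Let $\ell>m\ge2$ and $n>m$. For almost every $g^0\in\R^n$, every $\varepsilon\in(0,1)$ and all sufficiently large $T$,
\begin{equation}\label{eq:main}
 \frac1{W^2n}\Bigl(\frac W{W-1}\Bigr)^{n-m-1}-3m\;\le\;N_{m,\ell}(T,g^0,\varepsilon)\;\le\;C'(m,\ell)\,n^2\Bigl(\frac w{w-1}\Bigr)^n .
\end{equation}
In particular, if $n$ is large enough in terms of $m$ and $\ell$, then
\[
 \exp\Bigl(\frac n{3m\ell}\Bigr)\le N_{m,\ell}(T,g^0,\varepsilon)\le\exp\Bigl(\frac{30\,n}{m\ell}\Bigr).
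\]
\end{theorem}

\begin{proof}
Let $g^0$ be generic. We have $f(x^k)\ge(g_1^k)^2/(2T)$ and $f(x^0)=(1+o(1))(g_1^0)^2/(2T)$. So Theorem~\ref{thm:lower}, with $(1-\delta)^2>\varepsilon$, gives the lower bound. Theorem~\ref{thm:upper} with $h=1$ gives the upper bound.

For the last claim, note first that $\log\frac W{W-1}>\frac1W>\frac1{3m\ell}$. If $\ell\ge8$, then $w\ge m\ell/12$ and $\log\frac w{w-1}\le\frac2w<\frac{30}{m\ell}$. If $\ell\le7$, then $m\ell\le42$ and $\log2<\frac{30}{m\ell}$.
\end{proof}

\begin{remark}[Comparison with the phase models]
For the rolling window $\ell=m+1$, the optimal count is $\exp(\Theta(n/m^2))$. If $m\ge7$, then $w-1>m/\log2$, and hence $w/(w-1)<2^{1/m}\le\rho_m$. The models of~\cite{ZGY} are therefore right that the cost is exponential, but they understate what memory can achieve; see Table~\ref{tab:rates}. What they omit is that rebound makes later Ritz values more accurate.
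\end{remark}

\begin{table}[ht]
\caption{Growth factors per dimension for the rolling window $\ell=m+1$.}
\label{tab:rates}
\centering
\begin{tabular}{ccccc}
\toprule
$m$ & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Block model} $2^{1/m}$ & \textbf{Memory model} $\rho_m$\\
\midrule
2 & 1.067 & 2.000 & 1.414 & 1.618\\
7 & 1.008 & 1.091 & 1.104 & 1.255\\
20 & 1.001 & 1.010 & 1.035 & 1.119\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The threshold on $T$ depends on all the other data, and we do not estimate it. For an individual method, the iteration count may even diverge as $T\to\infty$. The content of the lower bound is that it holds for all orderings at once. Algorithm~\ref{alg} relies on exact arithmetic and on very large intermediate gradients. It shows that the exponent is attained and is not proposed as a solver. Step-sizes that are not Ritz values in the sense of Definition~\ref{def:class} are not covered.
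\end{remark}

\section{Conclusion}\label{sec:conclusion}

On widely separated geometric spectra, rebound imposes an exponential cost on every Ritz method with bounded memory and lag. This happens in exact arithmetic and from almost every initial point. Up to a constant factor, the exponent depends on the two resources only through their product: the optimal cost doubles every $\Theta(m\ell)$ dimensions. The ordering that attains this rate treats rebound as a source of spectral information.

Three problems remain. As $m\to\infty$, the exponents in \eqref{eq:main} are asymptotic to $n/(2m\ell)$ and $4n/(m\ell)$, and the sharp constant is unknown. For $m=1$ we have no matching upper bound. Finally, it would be valuable to prove an exponential lower bound for BB from random initial points when $T$ is a fixed constant.

\appendix

\section{Proofs for Section~\ref{sec:maxplus}}\label{app:maxplus}

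\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Let $\zeta_j=(1,\lambda_j,\ldots,\lambda_j^{s-1})^\top$ and $B_J=\sum_{j\in J}T^{u_j}\zeta_j\zeta_j^\top$. The Cauchy--Binet expansion of $\det B_J$ has positive terms, so $\deg\det B_J=M_s(u;J)$. With $J'=J\setminus\{i\}$,
\[
 \frac{\det B_J}{\det B_{J'}}=1+T^{u_i}\zeta_i^\top B_{J'}^{-1}\zeta_i=1+\frac{T^{u_i}}{c(T)},\qquad
 c(T)=\min_P\sum_{j\in J'}T^{u_j}P(\lambda_j)^2 .
\]
The minimum is over real polynomials $P$ of degree less than $s$ with $P(\lambda_i)=1$. Hence
\[
 L_{s,i}(u;J)=(u_i-\deg c)^+ .
\]
The minimum does not increase when $s$ increases or $J$ shrinks, which proves (a). Under the hypothesis of (b), the ratio $c(T)/T^{u_i}$ grows by a factor of at most $T^\delta$, which proves (b). Neither $c$ nor $M_s(u;J')$ depends on $u_i$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maxplus}]
\textit{Step 1: a refined degree.}
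The numbers $\xi_1^2,\ldots,\xi_n^2$ are algebraically independent. For a nonzero polynomial in them with rational coefficients, let $\mu\in\Z^n$ be its lexicographically largest exponent vector. Then $-\mu$ defines a valuation on $\Q(\xi_1^2,\ldots,\xi_n^2)$. By Chevalley's theorem, a valuation on a field extends to any larger field~\cite[Section~3.1]{EP}. So $\mu$ extends to $\R\setminus\{0\}$, with values in an ordered abelian group $\mathcal G\supseteq\Z^n$.

For a real Puiseux series $\phi$ with leading term $cT^e$, put $v(\phi)=(e,\mu(c))$, and put $v(0)=-\infty$. Order $\Q\times\mathcal G$ lexicographically. Then
\[
 v(\phi\psi)=v(\phi)+v(\psi),\qquad v(\phi+\psi)\le\max\{v(\phi),v(\psi)\},
\]
with equality when $v(\phi)\ne v(\psi)$. The first coordinate of $v$ is $\deg$. Nonzero elements of $\Q[T]$ have $v\in\Q\times\{0\}$.

Let $\Gamma=\Q\times\Z^n$, and let $\mathbf e_j$ be the $j$th unit vector. We show by induction on $k$ that
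\begin{equation}\label{eq:parity}
 v\bigl((g_j^k)^2\bigr)\in\Q\times(\mathbf e_j+2\Z^n)\qquad\text{for all }j .
\end{equation}
This holds for $k=0$. Suppose it holds for an anchor $g$. Then no component of $g$ vanishes for large $T$, so its Ritz values are defined and are nonzero real Puiseux series. We prove (a) and (b) for this anchor, together with
\begin{equation}\label{eq:integral}
 v(1-\lambda_i/\theta)\in\Gamma\qquad\text{for every Ritz value $\theta$ and every $i$}.
\end{equation}
By \eqref{eq:components}, each step multiplies $(g_j^k)^2$ by the square of such a factor. So \eqref{eq:integral} completes the induction.

\medskip\noindent\textit{Step 2: absence of cancellation.}
Write \eqref{eq:heine} as $p=\sum_S\omega_Sp_S$, where $p_S=\prod_{j\in S}(x-\lambda_j)$. By \eqref{eq:parity}, the second coordinate of $v(\omega_S)$ is congruent modulo $2\Z^n$ to the indicator vector of $S$. Distinct sets give distinct classes. Therefore
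\begin{equation}\label{eq:nocancel}
 v\Bigl(\sum_S\omega_Sc_S\Bigr)=\max_Sv(\omega_Sc_S)\qquad\text{for all }c_S\in\Q[T].
\end{equation}
This applies to each coefficient $p_r$ of $p=\sum_rp_rx^r$, and also to $p(\lambda_i)$. Each of these sums has a nonzero term; for $p(\lambda_i)$ this uses $s<n$. So they are all nonzero, and their values under $v$ lie in $\Gamma$.

\medskip\noindent\textit{Step 3: Newton polygons.}
For $\rho\in\Q\times\mathcal G$, put $V_\rho(p)=\max_r\{v(p_r)+r\rho\}$. Call the maximizing indices \emph{active}. The value $V_\rho$, the smallest active index and the largest active index are each additive under multiplication of polynomials. Factoring $p$ therefore gives
\begin{equation}\label{eq:gauss}
 V_\rho(p)=v(p_s)+\sum_\theta\max\{\rho,v(\theta)\},
\end{equation}
where $\theta$ runs over the roots and $p_s$ is the leading coefficient. It also shows that the smallest active index counts the roots with $v(\theta)<\rho$, and the largest counts those with $v(\theta)\le\rho$.

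By \eqref{eq:nocancel},
\[
 V_\rho(p)=\max_S\Phi_\rho(S),\qquad \Phi_\rho(S)=v(\omega_S)+\sum_{j\in S}\max\{\rho,v(\lambda_j)\}.
\]
Moreover, an index is active for $p$ exactly when it is active for $p_S$ for some maximizer $S$.

All of this remains true with $\deg$ in place of $v$. In that version, and at $\rho=i$, the function $\Phi_\rho$ is the score for the vector \eqref{eq:tilt}. The extreme active indices of $p_S$ are then $|S\cap[i-1]|$ and $|S\cap[i]|$. This proves (a).

\medskip\noindent\textit{Step 4: the values $v(\theta)$ are distinct and lie in $\Gamma$.}
Suppose first that $\rho=v(\lambda_i)$ for some $i$. Then $\rho\in\Gamma$, and the values $\Phi_\rho(S)$ lie in distinct parity classes. So the maximizer $S$ is unique, and $p$ has the same active indices as $p_S$. Hence at most one root has $v(\theta)=\rho$.

Now suppose that $\rho$ differs from every $v(\lambda_j)$, and let $i_0$ be the number of $j$ with $v(\lambda_j)<\rho$. Write $n_i(S)=|S\cap[i]|$. The only active index of $p_S$ is $n_{i_0}(S)$. We claim that any two maximizers $S,S'$ satisfy $|n_i(S)-n_i(S')|\le1$ for all $i$. Indeed,
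\[
 \sum_{\substack{j,j'\in S\\ j<j'}}j'=n\binom s2-\sum_{i=1}^{n-1}\binom{n_i(S)}2,
\]
and the rest of $\Phi_\rho(S)$ is additive over the elements of $S$. Let $S^+$ and $S^-$ be the $s$-element sets whose counts $n_i$ are the ceiling and the floor of $(n_i(S)+n_i(S'))/2$. Their indicator vectors have the same sum as those of $S$ and $S'$. If the claim failed, strict convexity of $t\mapsto\binom t2$ would give
\[
 \Phi_\rho(S^+)+\Phi_\rho(S^-)>\Phi_\rho(S)+\Phi_\rho(S'),
\]
which contradicts maximality.

So the active indices of $p$ differ by at most one, and at most one root has $v(\theta)=\rho$. If there is such a root, then two indices $r$ and $r+1$ are active, and $\rho=v(p_r)-v(p_{r+1})\in\Gamma$.

\medskip\noindent\textit{Step 5: accuracy.}
Let $\rho=v(\lambda_i)$. By \eqref{eq:nocancel}, $v(p(\lambda_i))=\max_{S\not\ni i}\Phi_\rho(S)$. Also $v(p(\lambda_i))=v(p_s)+\sum_\theta v(\lambda_i-\theta)$. Subtracting from \eqref{eq:gauss} gives
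\begin{equation}\label{eq:defect}
 \sum_\theta\bigl[\max\{\rho,v(\theta)\}-v(\lambda_i-\theta)\bigr]=\max_S\Phi_\rho(S)-\max_{S\not\ni i}\Phi_\rho(S)\in\Gamma .
\end{equation}
A bracket vanishes unless $v(\theta)=\rho$. By Step~4, at most one bracket is nonzero, so each bracket lies in $\Gamma$. Since $v(\theta)\in\Gamma$, this proves \eqref{eq:integral}.

For a root of level $i$, the first coordinate of the bracket is the accuracy. For the other roots it is zero. The first coordinate of the right side of \eqref{eq:defect} is $L_{s,i}(u;[n])$. This proves (b).
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
We may assume that $k_0$ is the first step of level at most $m$. Let $\nu\le k_0$, $s$ and $q$ be its anchor, order and weight. Among the $s$ Ritz values concerned, let $\bar\theta$ be the largest one of level at most $m$. Let $Q(x)=\prod(1-x/\theta)$, where the product is over those of level greater than $m$. It has at most $s-1$ factors.

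Keep steps $0,\ldots,\nu-1$, and then use each root of $Q$ once. Since $\ell\ge m$, this is a selection sequence. Its length is $N\le k_0+m-1$, all its steps have level greater than $m$, and $g^N=Q(A)g^\nu$.

The Gauss rule whose nodes are the $s$ Ritz values has positive weights and is exact for polynomials of degree at most $2s-1$. The polynomial $(x-\bar\theta)Q(x)^2$ is nonpositive at every node. Hence
\[
 \sum_jq(\lambda_j)(\lambda_j-\bar\theta)(g_j^N)^2\le0 .
\]
For $j>m$, the $j$th term is positive for large $T$ and has degree $y_j^N+(\chi+1)j$. For $j\le m$, it has degree at most $y_m^0+(\chi+1)m$. So for $j>m$,
\[
 y_j^N\le y_m^0-(j-m)\le y_j^0-(j-m). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rebound}]
Fix $i$. For a profile $y$, write $\hat y_j=y_j+j$ and $M(y)=M_m(\hat y;[i])$. Perform each update \eqref{eq:update} in two parts, first the suppression and then the rebound. Let $\delta_k\ge0$ be the decrease of $M$ caused by the suppression of step $k$. The rebound of step $k$ increases $M$ by at most $2m(i-\tau_k)^+$. Therefore
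\begin{equation}\label{eq:drops}
 \sum_{k<N}\delta_k\le M(y^0)-M(y^N)+2mR_i .
\end{equation}
By \eqref{eq:profile}, $M(y^0)$ is attained by $\{i-m+1,\ldots,i\}$. Using the same set for $y^N$ bounds $M(y^0)-M(y^N)$ by $\sum_{j=i-m+1}^iz_j$. Using $[m]$ instead, on which the profile has not changed, bounds it by $3mn+m^2n\le4m^2n$. Hence $M(y^0)-M(y^N)\le D_i$.

Next let $k$ be a step with $\gamma_k>0$ and $\tau_k=j\le i$. We claim that
\begin{equation}\label{eq:window}
 \gamma_k\le\sum_{k'=\nu(k)}^k\delta_{k'}+2(\ell-1)(i-j).
\end{equation}
To see this, follow the lead $L=L_{m,j}(\hat y;[i])$ from time $\nu(k)$ to time $k$. For $\chi\in\{0,1\}$ and every $j'$ we have
\[
 j'-j\le\chi(j'-j)+(j'-j)^+ .
\]
So Proposition~\ref{prop:maxplus}(b) and Lemma~\ref{lem:lead}(a),(b) give $L\ge\gamma_k$ at time $\nu(k)$. At most $\ell-1$ steps are taken before step $k$. By Lemma~\ref{lem:lead}, their parts act on $L$ as follows.
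\begin{itemize}
\item A rebound raises each difference $\hat y_{j'}-\hat y_j$ with $j'\le i$ by at most $2(i-j)$. So it lowers $L$ by at most $2(i-j)$.
\item A suppression at an index other than $j$ does not lower $L$.
\item A suppression at $j$, in step $k'$, lowers $L$ by exactly $\delta_{k'}$.
\end{itemize}
Thus, just before step $k$,
\[
 L\ge\gamma_k-2(\ell-1)(i-j)-\sum_{k'=\nu(k)}^{k-1}\delta_{k'} .
\]
Finally $\delta_k=\min\{L,2\gamma_k\}$, and either value gives \eqref{eq:window}.

Each $k'$ lies in at most $\ell$ of the intervals $[\nu(k),k]$. Summing \eqref{eq:window} and using \eqref{eq:drops}, we obtain
\[
 \sum_{k:\,\tau_k\le i}\gamma_k\le\ell(D_i+2mR_i)+2(\ell-1)R_i=\ell D_i+WR_i .
\]
On the other hand, \eqref{eq:update} gives $2\sum_{k:\,\tau_k=j}\gamma_k=z_j+2R_j$ for each $j$. This proves \eqref{eq:rebound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a clearing sequence of length $N$, and put $c_j=(1-1/W)^{j-m-1}$. Multiply \eqref{eq:rebound} by $c_i/W$ for $m<i<n$, and by $c_n$ for $i=n$. Then add the inequalities. Since $\sum_{i=j}^{n-1}c_i/W+c_n=c_j$, the left side becomes $\sum_{j>m}c_j(z_j+2R_j)$.

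On the right, use the first bound in $D_i$ for $i<n$ and the second for $i=n$. Each $z_j\ge0$ occurs for at most $m$ indices $i<n$, all with $c_i\le c_j$. Also $R_n\le nN$. Hence
\[
 \sum_{j>m}c_j(z_j+2R_j)\le\frac{2m\ell}W\sum_{j>m}c_jz_j+2\sum_{j>m}c_jR_j+c_n\bigl(8\ell m^2n+2WnN\bigr).
\]
The terms in $R_j$ cancel. We have $1-2m\ell/W\ge2/W$, $c_{m+1}z_{m+1}\ge1$ and $8\ell m^2\le4mW$. It follows that
\[
 \frac2W\le2Wn\,c_n(N+2m),\qquad\text{that is,}\qquad N\ge N_-+m .
\]

By Lemma~\ref{lem:clear}, in every selection sequence each step $k\le N_-$ has level greater than $m$. For such a step, $1-\lambda_j/\theta_k\to1$ as $T\to\infty$ for all $j\le m$. Hence $g_j^k/g_j^0\to1$ for $j\le m$ and $k\le N_-$. There are only finitely many selection sequences of length at most $N_-$, so the convergence is uniform over them. At each $T$, every $(m,\ell)$-Ritz method follows one of these sequences.
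\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
(a) Let $Q(x)=\prod(1-x/\lambda_i)$, where the product is over the at most $m-1$ indices $i>j$ with $y_i>-m^2n$. The first $j$ components of $Q(A)g$ have degree $0$. Each other component is zero or has a square of degree at most $-m^2n+2(m-1)n\le-n$. So the Rayleigh quotient of $Q(A)g$ has degree at most $j$. The same is then true of the smallest Ritz value of order $m$.

Let $s\le m$ be the least order at which some Ritz value has level at most $j$. By Cauchy interlacing with order $s-1$, exactly one Ritz value of order $s$ has this property. Apply Proposition~\ref{prop:maxplus}(a) at the index $j$. Some maximizing set has exactly one element in $[j]$. Its score does not depend on which element this is, because $u_1=\cdots=u_j=j$ and the smallest element of a set does not enter the second sum in the score.

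Taking this element to be $j$ shows that no Ritz value has level less than $j$. Taking it to be $1$ shows that the lead of $j$ is zero, since $j\ge2$. By Proposition~\ref{prop:maxplus}(b), the Ritz value has level $j$ and accuracy $0$.

\smallskip
(b) Use order $m$. For the vector \eqref{eq:tilt}, the score of an $m$-element set $S$ equals $\sum_{j'\in S}y_{j'}$ plus a number in $[0,m^2n]$. At most $m-2$ entries of $y$ other than $y_i$ are positive; let $\Sigma$ be their sum. At least $m$ entries are zero. So the largest value of $\sum_{j'\in S}y_{j'}$ is $\Sigma+y_i$ over all sets, and $\Sigma$ over sets avoiding $i$. The lead of $i$ is therefore within $m^2n$ of $y_i$, and it is positive. Apply Proposition~\ref{prop:maxplus}(b).

\smallskip
(c) The set $[m]$ has nonnegative score. An $m$-element set avoiding $i\le m$ contains an index greater than $m$, so its score is at most $-E+m^2n$. Apply Proposition~\ref{prop:maxplus}(b).
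\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:timetable}]
If $3\le\ell\le7$, take $K=0$ and $b_0=5/(2\ell)<1$. Since $G(a)=a$ on $[0,1]$ and $w^2+1=5$, conditions (T1)--(T3) hold.

Let $\ell\ge8$, so that $w\ge2$. Put
\[
 \eta=\sqrt2/\ell,\qquad K=\lfloor w/2\rfloor,\qquad a_r=r(1+\eta).
\]
Then (T3) holds and $a_K<w$. We define $b_r$ by (T1) and estimate it. Note that $\varphi$ is nondecreasing on $[0,w)$.

Let $r<K$. On $[a_r,a_{r+1}]$ we have $\varphi(a_r)\le\varphi\le2\varphi(a_r)$. For $r=0$ this holds because $a_1<2$. For $r\ge1$ it holds because $d=\lfloor a_r\rfloor\ge1$, $\lfloor a_{r+1}\rfloor\le d+2$ and $(d+3)/(d+1)\le2$. So (T1) gives
\[
 0<b_r-a_r\le(1+\eta)/\ell<\eta .
\]

On $[a_K,w)$ we have $\varphi\ge(K+1)\beta^{w-1}\ge w/(2e)$. This interval has length at least $w(1-\eta)/2>ew/\ell$. Since $1\le G_K<w^2$, condition (T1) requires $G$ to increase by a positive amount of at most $w^2/(2\ell)$. So $b_K$ exists and $b_K-a_K\le ew/\ell$.

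The translated intervals $[a_r-r,\,b_r-r]$ start at $r\eta$ and are pairwise disjoint. They lie in $[0,\,K\eta+ew/\ell]$, and $K\eta+ew/\ell<4w/\ell\le m-1$. The interval $[0,m-1)$ contains exactly $m-1$ points of $t+\Z$. This proves (T2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants, including those in $O(\cdot)$, depend only on $m$ and $\ell$. By compactness, (T2) still holds when each interval $[a_r,b_r]$ is enlarged by some $\eta_0>0$ at both ends. Call an index \emph{awake} when its age lies in an enlarged interval. At most $m-1$ indices are awake at any time.

By Proposition~\ref{prop:maxplus}, the Rayleigh quotient of $g^0$ has level $n$ and accuracy $0$. So the profile remains $0$ during the first $\ell$ steps.

\medskip\noindent\textit{The planned profile.}
For $i>m$, put $H_i=2H\beta^{-(i-1)}\ge H$. Put $Y_i=0$ while the age of $i$ is negative. If $i$ has age $a\ge0$ and has received $r$ strikes, put $Y_i=G(a)-G_r$. The function $G$ is strictly increasing and $G(\infty)=G_{K+1}-1$. So, for $H$ larger than a constant, there is a $c>0$ with the following properties:
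\begin{itemize}
\item $Y_i\le-c$ when $i$ has nonnegative age and is not awake;
\item $Y_i\ge c$ when a strike on $i$ begins in the main loop;
\item $|Y_i|\ge c$ for all $i>m$ when the main loop ends.
\end{itemize}
The last property follows from (T3), because the final ages are the positive integers $i-m$.

We show by induction over the steps of the main loop that, if $H/n^2$ exceeds a suitable constant, every prescribed step is available and
\begin{equation}\label{eq:track}
 y_i=H_iY_i+O(n^2)
\end{equation}
whenever $i$ is not in the middle of a strike. The constant in \eqref{eq:track} will not depend on $H$.

\medskip\noindent\textit{Tracking.}
Suppose that all steps so far were available. The error $e_i=y_i-H_iY_i$ has three sources.

First, a pump at level $j<i$ raises $y_i$ by $2(i-j)$. By \eqref{eq:G}, it raises $H_iY_i$ by $2(i-j)H\beta^{-j}/P_j$. The difference is at most $2n/P_j$, so all pumps together contribute at most $2n^2$.

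Second, the strikes on other indices consist of at most $(K+1)\ell n$ steps. Each raises $y_i$ by at most $2n$, so together they contribute $O(n^2)$.

Third, consider the strike on $i$ at age $b_r$, and let $k$ be its first step. Its $\ell$ anchors are $g^{k-\ell+1},\ldots,g^k$, and the strike affects none of them. Each pump advances the clock by at most $1/H$, so for large $H$ these anchors all come after the previous strike on $i$. At each of them,
\[
 y_i=H_i\bigl(G(b_r)-G_r\bigr)+e_i+O(n),
\]
where $e_i$ is the error at time $k$. By Lemma~\ref{lem:steps}(b) and (T1), the strike lowers $y_i$ by $H_i(G_{r+1}-G_r)+2\ell e_i+O(n)$. So the error becomes $(1-2\ell)e_i+O(n)$.

Each index is struck at most $K+1$ times in the loop. This proves \eqref{eq:track}.

\medskip\noindent\textit{Availability.}
Consider a step taken while the pump is at level $j$. Every earlier step had level greater than $j$, or level $j$ and accuracy $0$. So its anchor has $y_1=\cdots=y_j=0$.

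At the anchor, the clock is smaller by at most $\ell/H<\eta_0$. So each index $i>j$ is there either awake, or of nonnegative age with $Y_i\le-c$. An index in the middle of a strike is awake. By \eqref{eq:track}, the indices that are not awake satisfy $y_i\le-cH+O(n^2)<-m^2n$. Thus Lemma~\ref{lem:steps} applies, and a pump is available. If the step belongs to a strike on $i$, then its anchor has $y_i\ge cH-O(n^2)>m^2n$, so that step is available too. This completes the induction.

\medskip\noindent\textit{Termination.}
When the loop ends, the indices with $Y_i>0$ are exactly those struck in line~\ref{line:cleanup}. They are awake and have $y_i\ge cH-O(n^2)$. All other indices $i>m$ have $y_i\le-cH+O(n^2)$. The clock no longer moves, and the remaining $O(1)$ steps add only $O(n)$ of rebound. So the availability argument also covers lines~\ref{line:cleanup} and~\ref{line:wait}.

Each strike in line~\ref{line:cleanup} replaces $y_i$ by $(1-2\ell)y_i+O(n)$. From then on, $y_i\le-cH+O(n^2)$ for all $i>m$. The $m$ anchors used in line~\ref{line:close} are iterates produced in line~\ref{line:wait}, so Lemma~\ref{lem:steps}(c) applies to them. After line~\ref{line:close},
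\[
 y_i^N\le-cH+O(n^2)\qquad\text{for all }i\in[n].
\]
Take $H$ to be a sufficiently large constant multiple of $n^2+h$. Then $y_i^N<-2h$ for all $i$, and hence $\|g^N\|\le T^{-h}$ for large $T$. The number of steps is
\[
 N=\sum_{j=m}^{n-1}P_j+O(n)\le wH\beta^{-n}+O(n),
\]
as claimed.
\end{proof}

\end{document}
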